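# Satisfiability of General Intruder Constraints with a Set Constructor and Exclusive Or

Claude

*Autonomous unpublished manuscript*

**Abstract.** General intruder constraints, which need satisfy neither knowledge monotonicity nor variable origination, describe attacks by several Dolev-Yao intruders that cannot communicate. Avanesov, Chevalier, Rusinowitch and Turuani proved that their satisfiability is NP-complete in the presence of an associative, commutative and idempotent set constructor. We extend decidability to the same model (compound symmetric keys, atomic asymmetric keys) enriched with an unrestricted exclusive or, and we show that the problem is then NEXPTIME-complete. It remains NP-complete when no variable and no set term is a direct argument of an exclusive or.

## 1. Introduction

An attack on a bounded number of protocol sessions can be described by constraints $E\rhd t$, each asking that an instance of $t$ be derivable from the corresponding instance of $E$. With a single intruder the constraints are *well-formed*: the left-hand sides increase, and every variable first occurs in a right-hand side. Several isolated intruders give rise to *general* constraints, on which no such condition is imposed.

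Well-formed constraints can be solved modulo many algebraic theories, notably exclusive or (XOR). For general constraints, Avanesov et al. [1] handle a set constructor (ACI). Their proof flattens the superfluous parts of a solution into sets. This fails for XOR, because one sum can deliver different summands to different intruders.

### 1.1. Contributions of the paper

First, we prove that satisfiability of general constraints is decidable, in NEXPTIME, when XOR is added to the deduction system of [1] (Theorem 2). No restriction is placed on the use of XOR or on its nesting with sets.

Second, the same construction gives NP-completeness for *guarded* systems, in which no variable and no set term is a direct argument of XOR (Theorem 2). This class contains all the systems of [1], now solved against a stronger intruder.

Third, the general bound is optimal. The problem is NEXPTIME-hard even for constraints written with variables, five atoms and XOR alone (Theorem 3). Since NP $\neq$ NEXPTIME, the NP bounds for general constraints [1] and for XOR [4] cannot be combined. We deduce that the coordinated attack problem of [1], with XOR and with the number of intruders part of the input, is NEXPTIME-complete (Corollary 1).

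### 1.2. Related works

Mazaré [6] decided general constraints with atomic keys. Compound symmetric keys and sets were added in [1], which also proves undecidability for arbitrary subterm deduction systems. An associative-commutative symbol can also lead to undecidability [3]. Negative constraints are treated in [2], for well-formed systems.

For a single intruder, XOR was decided by Chevalier, Küsters, Rusinowitch and Turuani [4], with an NP bound, and by Comon-Lundh and Shmatikov [5]; see also the recent proof [8]. To our knowledge, decidability of general constraints with XOR was open.

We borrow several ideas. Erasing subterms of a solution that match no pattern of the system comes from [9, 4]. Replacing them by containers that anyone can open comes from [1], as does the encoding of equations by constraints. The new ingredients are the schedules of §3.3, the counting argument of §3.4 and the lower bound.

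## 2. Motivating example

Consider the constraints, for $i=1,2$,
$$\{a_1,a_2\}\rhd x,\qquad \{b_1,b_2\}\rhd x\oplus z,\qquad \{z,b_1,b_2\}\rhd a_i,\qquad \{z,a_1,a_2\}\rhd b_i .$$
Two intruders each contribute a message, and each must learn both secrets of the other from the sum $z$. One model is
$$x\mapsto \mathrm{pair}(a_1,a_2),\qquad z\mapsto \mathrm{pair}(a_1,a_2)\oplus\mathrm{pair}(b_1,b_2).$$
The system contains no pairing, yet replacing these pairs by $0$ destroys the model. Nor can $z$ be made a set, since in every model it has a summand over the $a_i$ and another over the $b_i$. Some such summands must therefore be kept, and the problem is to bound their number.

## 3. Satisfiability of general DY+ACI+XOR constraint systems

After fixing notation, we proceed in three steps:

1. We decide ground derivability in polynomial time.
2. We transform any model into a *reduced* model, in which only certain *essential* foreign subterms survive.
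3. We bound the number of essential subterms, and hence the size of the reduced model.

### 3.1. Formal introduction to the problem

**Definition 3.1.** Let $x$ range over variables, $a$ over atoms, and $\kappa$ over both. *Terms* are given by
$$t::=x\mid a\mid 0\mid \mathrm{priv}(\kappa)\mid \mathrm{pair}(t,t)\mid \mathrm{enc}(t,t)\mid \mathrm{aenc}(t,\kappa)\mid \mathrm{sig}(t,\mathrm{priv}(\kappa))\mid \cdot(t,\dots,t)\mid t\oplus\dots\oplus t .$$
The symbol $\cdot$ is associative, commutative and idempotent, and a term with this root is a *set term*. The symbol $\oplus$ is associative and commutative, with $t\oplus0=t$ and $t\oplus t=0$. Terms are represented as DAGs.

**Definition 3.2.** *Messages* are the normal forms of ground terms. They form a vector space over $\mathbb F_2$ whose basis consists of the following *factors*:

- the *basic* factors $a$ and $\mathrm{priv}(a)$;
- the *binary* factors $\mathrm{pair}(u,v)$, $\mathrm{enc}(u,v)$, $\mathrm{aenc}(u,a)$ and $\mathrm{sig}(u,\mathrm{priv}(a))$, for messages $u,v$;
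- the *sets* of at least two distinct messages, none of which is itself a set.

The *summands* of a message are the factors in its expansion. We let $\mathrm{args}(g)$ consist of the two arguments of a binary factor $g$, or of the members of a set $g$. We put $\mathrm{elems}(v)=\mathrm{args}(v)$ if $v$ is a set, and $\mathrm{elems}(v)=\{v\}$ otherwise. Thus $\mathrm{elems}(\cdot(v_1,\dots,v_m))=\bigcup_i\mathrm{elems}(v_i)$.

**Definition 3.3.** $\mathrm{Der}(E)$ is the least subspace that contains $E$ and is closed under the following rules.

| Composition | Decomposition |
|---|---|
| $\mathrm{args}(g)\to g$, for $g$ not basic | $g\to u$, for $g$ a pair or a set and $u\in\mathrm{args}(g)$ |
| | $\mathrm{enc}(u,v),\ v\to u$ |
| | $\mathrm{aenc}(u,a),\ \mathrm{priv}(a)\to u$ |

The second premise of a decryption rule is its *key*. This is the DY+ACI system of [1], written on normal forms and extended by $\to0$ and $u,v\to u\oplus v$.

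We write $\langle\rangle=0$ and $\langle v_1,\dots,v_m\rangle=\mathrm{pair}(v_1,\langle v_2,\dots,v_m\rangle)$. Both $\langle v_1,\dots,v_m\rangle$ and $\cdot(v_1,\dots,v_m)$ are interderivable with $\{v_1,\dots,v_m\}$.

**Definition 3.4.** A *constraint system* is a family $\mathcal S=\{E_j\rhd t_j\}_{j=1,\dots,n}$, where each $E_j$ is a finite set of terms. A substitution $\sigma$ maps its variables to messages, and those in a position $\kappa$ to atoms. We write $t\sigma$ for the normal form of the instance. The substitution is a *model* if $t_j\sigma\in\mathrm{Der}(E_j\sigma)$ for all $j$.

Let $N$ be the number of subterms of $\mathcal S$. Let $k\le N$ be the number of variables and set terms that occur as direct arguments of $\oplus$. The system is *guarded* if $k=0$.

We assume that $\mathcal S$ contains an atom $a$, adding $\{a\}\rhd a$ if necessary. Replacing all atoms foreign to $\mathcal S$ by $a$ preserves derivability, so we only consider models over the atoms of $\mathcal S$.

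### 3.2. Ground case of DY+ACI+XOR

The following is the usual locality argument (compare [1, 4]).

**Proposition 1.** *For ground $E$ and $t$, one can decide $t\in\mathrm{Der}(E)$ in polynomial time.*

*Proof.* Normalize the DAG bottom-up. Every factor and every member of a set obtained in this way is the value of a node, so this takes polynomial time.

Let $B$ be the set of factors occurring in $E\cup\{t\}$. By Gaussian elimination, compute the least subspace $D\supseteq E$ closed under the rule instances that lie within $\mathrm{span}\,B$. Let $C$ be the least set containing every non-basic factor $g\notin B$ with $\mathrm{args}(g)\subseteq D+\mathrm{span}\,C$, and put $D^*=D+\mathrm{span}\,C$.

We have $D^*\cap\mathrm{span}\,B=D$, so $D^*$ is closed under composition. A factor of $D^*$ lies in $C$ or in $D$. In the first case its arguments are in $D^*$. In the second case its key, if it has one, is in $\mathrm{span}\,B$ or is basic, so the key lies in $D$ whenever it lies in $D^*$. Hence $D^*$ is closed under decomposition. Thus $D^*=\mathrm{Der}(E)$, and it suffices to test $t\in D$. ∎

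### 3.3. Existence of reduced solutions

Fix a model $\sigma$ and a derivation for each constraint.

**Definition 3.5.** The *values* are the messages $t\sigma$, for $t$ a subterm of $\mathcal S$, together with $\mathrm{priv}(a)$ for the atoms $a$ of $\mathcal S$.

- A value is *pinned* if it is basic, or is a set, or equals $t\sigma$ for a subterm $t$ with root pair, enc, aenc or sig.
- A value is *rigid* if it is basic, or equals $t\sigma$ for a subterm $t$ that is an argument of $\oplus$ or is neither a variable nor a set term.

Let $B$ be the finite set of factors occurring, at any depth, in the values or in the fixed derivations. The factors of $B$ that are not pinned are *aliens*.

There are at most $2N$ values. Let $P$ be the span of the pinned values, and $U$ the span of the pinned and the rigid ones. The value of a sum is the sum of the values of its arguments, so
$$\dim U/P\le k. \tag{1}$$

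**Definition 3.6.** For a value $v$, let
$$\mathrm{cells}(v)=\{[u]: u\in\mathrm{elems}(v),\ u\text{ is not a rigid value}\},$$
where the *cell* $[u]$ is a formal symbol depending only on $u$. An *item* is an alien or a cell. The *content* of an alien $c$ is $\mathrm{args}(c)$, and the content of $[u]$ is $\{u\}$.

Items are the places where we shall be free to store extra information. We first rewrite the derivations so that they record which items they fill and which they open.

**Definition 3.7.** A *trace* for constraint $j$ is a sequence of the steps below. The conditions refer to the prefix $p$ preceding the step, and $K(p)$ is the span of the outputs of $p$.

| Step | Condition | Outputs | Access |
|---|---|---|---|
| pack $c$ (an alien) | $\mathrm{args}(c)\subseteq K(p)$ | $c$ | writes $c$ |
| unpack $c$ (an alien) | $c\in K(p)$ | $\mathrm{args}(c)$ | reads $c$ |
| put $v$ (a value) | $\mathrm{elems}(v)\subseteq K(p)$ | $v$ | writes $\mathrm{cells}(v)$ |
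| get $v$ (a value) | $(*)$ | $v$, $\mathrm{elems}(v)$ | reads $\mathrm{cells}(v)$ |
| build $g$ (pinned, binary) | both arguments were put in $p$ | $g$ | none |

Condition $(*)$ holds in three cases:

- $v\in E_j\sigma$;
- $v$ is a set belonging to $K(p)$;
- $v$ results from decomposing a pinned binary factor in $K(p)$ whose key, if any, was put in $p$.

The arguments and keys of pinned binary factors are values. A value in $K(p)$ can always be put, after a get if it is a set. Hence the derivation for constraint $j$ yields a trace that ends with put $t_j\sigma$. We call it *trace $j$*.

We add a *trace $0$*. Fix a total order $\prec$ on $B$ in which each factor comes after those occurring inside it. Trace $0$ starts with a special step that outputs all basic values and accesses no item. It then treats the other factors $g$ in increasing order. It packs $g$ if $g$ is an alien, and puts $g$ if $g$ is a pinned set. Otherwise it puts both arguments and builds $g$. Trace $0$ reads nothing.

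From now on, a step means an occurrence of a step in one of these $n+1$ traces.

**Definition 3.8.** A *schedule* is an interleaving of prefixes of the traces in which every item read by a step has been written by an earlier step, possibly of another trace.

- For a prefix $p$ of a trace, $\mathrm{need}(p)$ is the set of items written by every schedule containing $p$.
- For an item $q$, $\mathrm{need}(q)$ is the set of items written by every schedule that writes $q$.

If there is no such schedule, the set consists of all items. An alien $c$ is *essential* if some step unpack $c$ is preceded in its trace by a prefix $p$ with $c\notin\mathrm{need}(p)$.

Note that $q\in\mathrm{need}(q)$, and that the empty prefix needs nothing. The reduced model will store in each item $q$ the contents of all of $\mathrm{need}(q)$. Inessential aliens then never have to be opened, and can be erased.

**Lemma 1.** *Let $ps$ be a prefix of a trace, with last step $s$, and let $W$ be the set of items written by $s$.*

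1. $\mathrm{need}(ps)\subseteq\mathrm{need}(p)\cup W\cup\bigcup_{q\text{ read by }s}\mathrm{need}(q)$.
2. *If $q\in W$, then $\mathrm{need}(q)\subseteq\mathrm{need}(p)\cup W$.*

*Proof.* Two schedules can be merged into a schedule by concatenating them and deleting repeated steps.

Let $r$ be an item outside the right-hand side of statement 1. Some schedule contains $p$ and does not write $r$. For each $q$ read by $s$, some schedule writes $q$ and not $r$. Merge these schedules, and append $s$ if it is missing. The result is a schedule that contains $ps$ and does not write $r$.

If $q\in W$, every schedule containing $ps$ writes $q$, so $\mathrm{need}(q)\subseteq\mathrm{need}(ps)$. A writing step reads nothing, so statement 2 follows from statement 1. ∎

Let $d$ be the number of factors that are pinned or essential. Let $\pi$ be the linear projection of $\mathrm{span}\,B$ that fixes these factors and sends the others to $0$. For a set $Q$ of items, let $L(Q)$ be the span of the images under $\pi$ of their contents. Put $L_q=L(\mathrm{need}(q))$.

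For each value $v$, choose at most $d$ of its cells whose spaces $L_q$ already generate $\sum_{q\in\mathrm{cells}(v)}L_q$. A cell is *kept* if it is chosen for some value.

**Definition 3.9.** We define messages $\mathrm{box}(q)$, a map $H$ on values, and a linear map $h$ on $\mathrm{span}\,B$.

- If $q$ is an alien or a kept cell, then $\mathrm{box}(q)=\langle h(u_1),\dots,h(u_m)\rangle$, where $u_1,\dots,u_m$ is a fixed basis of $L_q$. For the other cells, $\mathrm{box}(q)=0$.
- $H(v)=\cdot(\hat u:u\in\mathrm{elems}(v))$, where $\hat u=h(u)$ if $u$ is a rigid value, and $\hat u=\mathrm{box}([u])$ otherwise.
- On factors,
$$h(g)=\begin{cases} g & \text{if } g\text{ is basic},\\ f(H(u),H(v)) & \text{if } g=f(u,v)\text{ is pinned and binary},\\ H(g) & \text{if } g\text{ is a pinned set},\\ \mathrm{box}(g) & \text{if } g\text{ is an essential alien},\\ 0 & \text{otherwise.}\end{cases}$$

The *reduced substitution* $\sigma'$ is given by $x\sigma'=H(x\sigma)$.

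This recursion is well founded. Any box used directly to define $h(g)$ belongs to an item $q$ that trace $0$ writes while treating $g$. The prefix of trace $0$ up to that step is a schedule, and the contents of all items it writes are sums of factors $\prec g$. Hence $L_q$ lies in the span of the factors $\prec g$, and $h$ is defined by induction along $\prec$. Note that $h\circ\pi=h$.

**Proposition 2.** *For every subterm $t$ of $\mathcal S$, we have $t\sigma'=H(t\sigma)$.*

*Proof.* If $v$ is rigid then $H(v)=h(v)$. This holds by definition when $v$ is a set, and because $\mathrm{elems}(v)=\{v\}$ otherwise. In particular $H$ fixes basic values, so $\sigma'$ sends key variables to atoms.

We argue by induction on $t$. The cases of a variable, an atom, $0$ and $\mathrm{priv}(\kappa)$ are immediate.

- If $t=f(t_1,t_2)$ with $f$ among pair, enc, aenc and sig, then $t\sigma$ is rigid and pinned. So $H(t\sigma)=h(t\sigma)=f(H(t_1\sigma),H(t_2\sigma))$.
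- If $t=t_1\oplus\dots\oplus t_m$, then $t\sigma$ and all the $t_i\sigma$ are rigid, and $h$ is linear.
- If $t=\cdot(t_1,\dots,t_m)$, then $\mathrm{elems}(t\sigma)=\bigcup_i\mathrm{elems}(t_i\sigma)$. Since $\hat u$ depends only on $u$, the ACI laws give $H(t\sigma)=\cdot(H(t_1\sigma),\dots,H(t_m\sigma))$. ∎

**Lemma 2.** *For every value $v$, the message $H(v)$ is interderivable with*
$$Y(v)=\{h(u):u\in\mathrm{elems}(v)\text{ rigid}\}\ \cup\bigcup_{q\in\mathrm{cells}(v)}h(L_q).$$
*Moreover $h(v)$ and $h(\mathrm{elems}(v))$ are derivable from $H(v)$.*

*Proof.* The box of a kept cell $q$ is interderivable with $h(L_q)$. The spaces $L_q$ of the kept cells of $v$ generate those of all its cells. This proves the first claim. For the second, $\pi(u)\in L_{[u]}$ for every cell $[u]$, and $h(v)=H(v)$ if $v$ is a set. ∎

**Theorem 1.** *The reduced substitution $\sigma'$ is a model of $\mathcal S$.*

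*Proof.* Fix $j\ge1$ and let $D=\mathrm{Der}(E_j\sigma')$. We show by induction on the prefix $p$ of trace $j$ that $D$ contains

- (a) $h(K(p))$;
- (b) $h(L(\mathrm{need}(p)))$;
- (c) $H(v)$ for every $v$ put in $p$.

This is clear for the empty prefix. Assume it for $p$, and let $s$ be the next step. We check (a) and (c) for $ps$, and we check that $h(L_q)\subseteq D$ for every item $q$ accessed by $s$. By Lemma 1(1), the latter gives (b) for $ps$.

- *$s$ is pack $c$ or put $v$.* The contents of the items written by $s$ lie in $K(p)$. By Lemma 1(2), (a) and (b), we get $h(L_q)\subseteq D$ for each of these items $q$. For pack $c$, it follows that $h(c)\in D$, since $h(c)$ is $0$ or $\mathrm{box}(c)$. For put $v$, it follows that $Y(v)\subseteq D$, so $H(v),h(v)\in D$ by Lemma 2.

- *$s$ is build $f(u,v)$.* By (c), $H(u),H(v)\in D$. We compose $h(f(u,v))=f(H(u),H(v))$.

- *$s$ is get $v$.* We first show that $H(v)\in D$. If $v\in E_j\sigma$, this follows from Proposition 2. If $v$ is a set in $K(p)$, it follows from (a). Otherwise $v$ results from decomposing a pinned factor $f(u,u')\in K(p)$. Then $f(H(u),H(u'))\in D$ by (a), the key it requires is in $D$ by (c), and the same rule yields $H(v)$. Lemma 2 now gives everything required.

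- *$s$ is unpack $c$.* If $c$ is essential, then $\mathrm{box}(c)=h(c)\in D$ by (a), so $h(L_c)\subseteq D$. If not, then $c\in\mathrm{need}(p)$. Hence $\mathrm{need}(c)\subseteq\mathrm{need}(p)$, and $h(L_c)\subseteq D$ by (b). In both cases $h(\mathrm{args}(c))\subseteq h(L_c)\subseteq D$.

The trace ends with put $t_j\sigma$, so $t_j\sigma'=H(t_j\sigma)\in D$. ∎

### 3.4. Bounds on reduced solutions

It remains to count the essential aliens. We show that each of them is determined by a short word.

**Lemma 3.** *Let $\Delta$ be the set of aliens written by a schedule. Then all outputs of the schedule lie in $U+\mathrm{span}\,\Delta$.*

*Proof.* We use induction along the schedule. When an item is written, its content lies in the span of earlier outputs. Every output of a step is of one of the following kinds: a pinned or rigid value, an alien written by the step, a member of the span of earlier outputs, or part of the content of an item that the step reads. In the last case the item was written earlier. ∎

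**Proposition 3.** *There are at most $(n+2)^{N+k}$ essential aliens, and there are none if $k=0$.*

*Proof.* Fix an order on the items. The following deterministic procedure takes a nonempty word over $\{0,\dots,n\}$ and grows a schedule $\Gamma$, initially empty. It removes the first letter $j$ and calls $\mathrm{Run}(j,\bot)$, where $\bot$ is never written.

> $\mathrm{Run}(j,q)$: while $q$ is not written in $\Gamma$, let $s$ be the first step of trace $j$ that is not in $\Gamma$ (fail if there is none).
>
> - If all items read by $s$ are written in $\Gamma$, append $s$ to $\Gamma$.
> - Otherwise *request* the least item $q'$ read by $s$ and not written in $\Gamma$. If the word is exhausted, stop the whole procedure with result $q'$. If not, remove its next letter $j'$ and call $\mathrm{Run}(j',q')$.

Each word has at most one result. It suffices to show that every essential alien $c$ is the result of a word of length at most $N+k$, and that its existence forces $k\geq 1$.

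Let $s^*$ be a step unpack $c$ of a trace $e$, preceded by $p$, and let $\Sigma$ be a schedule that contains $p$ and does not write $c$. No step of $\Sigma$ reads $c$. For an item $q$ written by $\Sigma$, let $\mathrm{first}(q)$ be the first step of $\Sigma$ that writes it. We build the word while running the procedure. Its first letter is $e$. A request $q\ne c$ is answered by the index of the trace containing $\mathrm{first}(q)$. The word ends when $c$ is requested.

*The run reaches $c$.* Inductively, $\Gamma$ contains only steps of $\Sigma$. Consider a call $\mathrm{Run}(j,q)$ with $q\ne\bot$. As long as $q$ is not written, $\mathrm{first}(q)$ is a step of trace $j$ outside $\Gamma$. So each step $s$ examined by the call lies in $\Sigma$, no later than $\mathrm{first}(q)$. If $s$ requests $q'$, then $\mathrm{first}(q')$ exists and precedes $s$ in $\Sigma$.

Thus $\mathrm{first}(\cdot)$ strictly decreases along nested calls. Every such call therefore returns, and it returns by appending $\mathrm{first}(q)$ itself. The outermost call works through $p$, reaches $s^*$, and requests $c$.

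*Requests do not repeat.* Two requests other than the last have different steps $\mathrm{first}(\cdot)$. If one is made during the call answering the other, this follows from the strict decrease. If it is made after that call has returned, then the earlier step is already in $\Gamma$, and all items it writes are written. In particular, no item is requested twice.

*At most $N$ cells are requested.* For a cell $q$, the step $\mathrm{first}(q)$ is the first step put $v$ of $\Sigma$, for some value $v$ that has cells. There are at most $N$ such values.

*At most $k$ aliens are requested.* Let $c_1,\dots,c_m=c$ be the requested aliens, in order. Let $\Delta_r$ be the set of aliens written in $\Gamma$ when $c_r$ is requested. The condition of the step unpack $c_r$ and Lemma 3 give a vector
$$z_r=c_r\oplus\delta_r\in U,\qquad \delta_r\in\mathrm{span}\,\Delta_r .$$
Since $c_r\notin\Delta_r$, the alien $c_r$ is a summand of $z_r$. It is not a summand of $z_l$ for $l<r$, because $c_l\neq c_r$ and $\Delta_l\subseteq\Delta_r$. So the $z_r$ are linearly independent. They are sums of aliens, so they remain independent modulo $P$. By (1), $1\le m\le k$.

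The word has one initial letter and one letter for each request but the last. Its length is therefore at most $N+k$. ∎

**Proposition 4.** *A satisfiable system has a model with a DAG of size $(n+2)^{O(N)}$. If the system is guarded, it has a model with a DAG of size polynomial in $N$.*

*Proof.* Read Definition 3.9 as a DAG. It has at most $d+2Nd$ nonzero boxes, each listing at most $d$ sums of at most $d$ nodes. Each of the at most $2N$ messages $H(v)$ is formed from boxes and at most $2N$ further sums. The size is thus polynomial in $N$ and $d$. By Proposition 3, $d\le 2N+(n+2)^{2N}$ in general, and $d\le2N$ if $k=0$. ∎

## 4. Complexity analysis

### 4.1. Satisfiability is in NEXPTIME

**Theorem 2.** *Satisfiability of general DY+ACI+XOR constraint systems is in NEXPTIME. For guarded systems it is NP-complete.*

*Proof.* Guess a substitution within the bound of Proposition 4, and check each constraint by Proposition 1. This gives both upper bounds.

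For NP-hardness, an equation $s=t$ is expressed as in [1] by $\{\mathrm{enc}(s,e)\}\rhd\mathrm{enc}(t,e)$, with $e$ an atom. This is correct because $e$ is not derivable from a single ciphertext with key $e$. To encode 3-SAT, take one variable per literal. For complementary literals $x,x'$ require
$$\mathrm{pair}(x,x')\cdot\mathrm{pair}(x',x)=\mathrm{pair}(a,b)\cdot\mathrm{pair}(b,a).$$
For each clause with literals $x,y,z$ require $x\cdot y\cdot z\cdot b=a\cdot b$. The models are exactly the satisfying assignments, with $a$ standing for true. ∎

### 4.2. Satisfiability is NEXPTIME-hard

We build a system of size polynomial in $m$ whose models must contain $5\cdot2^m$ messages that behave like independent atoms. Sums of these messages then represent Boolean functions of $m$ arguments.

For a finite set $C$ of atoms, let $A(C)$ be the set of messages built from $C$ with $0$, pair and $\oplus$. In this subsection, $\mathrm{Der}$ denotes closure under these operations and the two projections. A message is *public* if it contains no atom, and $u\equiv v$ means that $u\oplus v$ is public. Public messages are always derivable.

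A *homomorphism* $\eta:A(C')\to A(C)$ is a linear map that commutes with pair. It is determined by the images of the atoms, fixes public messages, and satisfies $\eta(\mathrm{Der}(E))\subseteq\mathrm{Der}(\eta E)$. It is an *embedding* if it is injective and this inclusion is an equality for all $E$. Embeddings compose.

We use the sets of atoms $C_m=\{c^i_T: i\in\mathbb Z_5,\ T\in\{0,1\}^m\}$. Only the five atoms of $C_0$ occur in the constraints.

#### Extended constraints

An *expression* is a circuit with gates $\vee$ and $\wedge$. Its leaves are finite sets of sums of variables and atoms of $C_0$. Under a substitution $\sigma$ into $A(C_0)$, its meaning is given by
$$[\![E]\!]=\mathrm{Der}(E\sigma),\qquad [\![e\vee e']\!]=\mathrm{Der}([\![e]\!]\cup[\![e']\!]),\qquad [\![e\wedge e']\!]=[\![e]\!]\cap[\![e']\!].$$
An *extended constraint* $e\rhd t$, where $t$ is again such a sum, requires $t\sigma\in[\![e]\!]$.

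**Lemma 4.** *An extended system can be turned in polynomial time into an ordinary system over variables, $C_0$ and $\oplus$. The ordinary system is satisfiable in DY+ACI+XOR if and only if the extended one is satisfiable, and in that case it has a model in $A(C_0)$.*

*Proof.* Assign a set of terms $E_e$ to each node $e$. A leaf keeps its set, and $E_{e'\vee e''}=E_{e'}\cup E_{e''}$. For $e=e'\wedge e''$, let $E_e=\{x_e\}$ with $x_e$ fresh, and add the constraints $E_{e'}\rhd x_e$ and $E_{e''}\rhd x_e$. Finally, replace each $e\rhd t$ by $E_e\rhd t$.

Suppose the new system has a model. Let $\delta$ be the linear map that fixes $C_0$, sends the other basic factors to $0$, and sends every other factor to the tuple of the images of its arguments. Each rule instance is mapped by $\delta$ to a derivation in $A(C_0)$. As the constraints contain only sums, applying $\delta$ gives a model $\sigma$ in $A(C_0)$. By induction on $e$ we have $\mathrm{Der}(E_e\sigma)\subseteq[\![e]\!]$, so $\sigma$ satisfies the extended system.

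Conversely, let $\sigma$ satisfy the extended system. Give each node $e$ a finite set of demands in $[\![e]\!]$, initially the messages $t\sigma$ for the constraints $e\rhd t$. Treat parents before children.

- At a $\vee$ gate, the demands are derivable from finitely many members of the meanings of the two children. Add these to the demands of the respective children.
- At a $\wedge$ gate $e$, let $x_e\sigma$ be the tuple of its demands. Add this tuple to the demands of both children.

By induction from the leaves, all demands at $e$ lie in $\mathrm{Der}(E_e\sigma)$. So the new system is satisfied. ∎

#### Messages that behave like atoms

**Lemma 5.** *Let $\eta:A(C')\to A(C)$ be a homomorphism. Suppose that each $\eta(c)$, for $c\in C'$, has a non-public summand $g_c$, and that:*

1. *$g_c$ is not a summand of $\eta(c')$ for $c'\ne c$;*
2. *$g_c$ does not occur strictly inside a summand of any $\eta(c')$;*
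3. *no sum $\bigoplus_{c\in I}\eta(c)$ with $I\neq\emptyset$ is $\equiv$ to a pair.*

*Then $\eta$ is an embedding. Moreover:*

- *(a) if $c$ occurs in $v$, then $g_c$ occurs in $\eta(v)$;*
- *(b) if a non-public pair $p$ is a summand of $v$, then $\eta(p)$ is a summand of $\eta(v)$.*

*Proof.* We prove (a) and (b) by induction on the nesting depth of pairs in $v$. Property (a) up to a given depth implies injectivity up to that depth: if $\eta(v)=0$ then $v$ is public, so $v=\eta(v)=0$.

By the induction hypothesis, distinct pair summands of $v$ therefore have distinct images. If such a summand $p$ contains an atom $c$, then $g_c$ occurs strictly inside $\eta(p)$. By condition 2, $\eta(p)$ is a summand of no $\eta(c')$, so it is not cancelled in $\eta(v)$. If an atom $c$ is a summand of $v$, then $g_c$ is cancelled neither by another $\eta(c')$, by condition 1, nor by any $\eta(p)$. This proves (a) and (b).

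Now suppose that $\eta(v)$ is a pair. If $v$ had an atom $c$ as a summand, then $g_c$ would be the only summand of $\eta(v)$. By (b), all pair summands of $v$ would be public, contradicting condition 3. So $v$ is a sum of pairs with distinct images, and hence a single pair. It follows that $\eta(\mathrm{Der}(E))$ is closed under projections. It is clearly closed under the other rules, so it equals $\mathrm{Der}(\eta E)$. ∎

**Lemma 6.** *Let $z\in A(C)$ have no public summand. If two distinct atoms are derivable from $z$, then $z$ is a pair, and it contains both atoms.*

*Proof.* Both atoms occur in $z$, since the rules create no atoms. Suppose that $z$ is not a pair, and let $g$ be a summand of maximal depth. Lemma 5 applies to the homomorphism $c\mapsto z$ on $A(\{c\})$, with $g_c=g$. So $g$ occurs in every non-public member of $\mathrm{Der}(\{z\})$. It cannot occur in two distinct atoms. ∎

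#### Levels

A *level $m$* consists of terms $w^i$ and expressions $X^i$ and $F^b_l$, for $i\in\mathbb Z_5$, $1\le l\le m$ and $b\in\{0,1\}$. Let $C^b_{m,l}=\{c^i_T\in C_m:T_l=b\}$. A substitution $\sigma$ *realizes* the level through an embedding $\iota:A(C_m)\to A(C_0)$ if
$$w^i\sigma\equiv\iota\Big(\bigoplus_T c^i_T\Big),\qquad [\![X^i]\!]=\iota A(\{c^i_T\}_T),\qquad [\![F^b_l]\!]=\iota A(C^b_{m,l}).$$

Call $v\in A(C_m)$ *homogeneous* if, within each summand, all atoms have the same index $T$. Then $v\equiv\bigoplus_T v_T$, where $v_T$ is the sum of the non-public summands of index $T$. For $I\subseteq\{1,\dots,m\}$ and $R\in\{0,1\}^I$, let $v_R$ be the sum of the $v_T$ over all $T$ extending $R$.

We use two gadgets for a term $z$.

- $\mathrm{Hom}(z)$ consists of the constraints $F^0_l\rhd x_l$ and $F^1_l\rhd x_l\oplus z$ for $1\le l\le m$, with fresh variables $x_l$.
- $\mathrm{Split}_I(z)$ is obtained from $e=\{z\}$ by replacing $e$, successively for each $l\in I$, with
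$$\big((e\vee F^1_l)\wedge F^0_l\big)\vee\big((e\vee F^0_l)\wedge F^1_l\big).$$

We omit $I$ when it is $\{1,\dots,m\}$. Subexpressions are shared, so each gadget has size $O(m)$.

**Lemma 7.** *Let $\sigma$ realize level $m$ through $\iota$, and let $z\sigma=\iota(v)$.*

1. *The fresh variables can be chosen to satisfy $\mathrm{Hom}(z)$ if and only if $v$ is homogeneous.*
2. *If $v$ is homogeneous, then $[\![\mathrm{Split}_I(z)]\!]=\iota\,\mathrm{Der}(\{v_R:R\in\{0,1\}^I\})$.*

*Proof.* Since $\iota$ is an embedding, we can compute in $A(C_m)$. The gadget $\mathrm{Hom}(z)$ says that $v\in A(C^0_{m,l})+A(C^1_{m,l})$ for every $l$. This means that no summand contains two atoms whose indices differ at $l$, which proves statement 1.

For statement 2 we use induction on $I$, the case $I=\emptyset$ being clear. Write $Rb$ for $R$ extended by $l\mapsto b$. By symmetry it suffices to show
$$\mathrm{Der}(\{v_R\}_R\cup C^1_{m,l})\cap A(C^0_{m,l})=\mathrm{Der}(\{v_{R0}\}_R).$$
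The inclusion $\supseteq$ holds because $v_{R0}=v_R\oplus v_{R1}$ and $v_{Rb}\in A(C^b_{m,l})$. For $\subseteq$, apply the homomorphism $\rho$ that sends $C^1_{m,l}$ to $0$ and fixes the other atoms. It fixes every member of the left-hand side, and $\rho(v_R)\equiv v_{R0}$. ∎

**Proposition 5.** *In time polynomial in $m$ one can build a level $m$ and a satisfiable extended system, all of whose models realize this level.*

*Proof.* For $m=0$, take $w^i=c^i$ and $X^i=\{c^i\}$, with no constraints.

Suppose level $m$ has been built. For $i\in\mathbb Z_5$ and $b\in\{0,1\}$, put $j=i+1+b$. The ten unordered pairs $\{i,j\}$ so obtained are distinct. Introduce a variable $z^{i,b}$ and the constraints
$$X^i\vee X^j\rhd z^{i,b},\qquad \mathrm{Hom}(z^{i,b}),\qquad \mathrm{Split}(z^{i,b})\rhd w^i,\qquad \mathrm{Split}(z^{i,b})\rhd w^j. \tag{2}$$
Put $G^{i,b}=\mathrm{Split}(z^{i,b}\oplus w^i)$, and define level $m+1$ by
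$$\bar w^i=z^{i,0}\oplus z^{i,1},\qquad \bar X^i=G^{i,0}\vee G^{i,1},$$
$$\bar F^b_l=F^b_l\wedge\bigvee_i\bar X^i\quad(l\le m),\qquad \bar F^b_{m+1}=\bigvee_i G^{i,b}.$$
This adds $O(m+1)$ gates and constraints.

A model of the previous constraints realizes level $m$ through some $\iota$. By Lemma 7, it extends to a model of (2) with $z^{i,b}\mapsto\iota(\bigoplus_T\mathrm{pair}(c^i_T,c^j_T))$. So the system remains satisfiable.

Now let $\sigma$ be any model of the enlarged system, realizing level $m$ through $\iota$. The first two parts of (2) give $z^{i,b}\sigma=\iota(v)$, where $v$ is homogeneous and $v_T\in A(\{c^i_T,c^j_T\})$. By the last two parts, $\bigoplus_T c^i_T$ and $\bigoplus_T c^j_T$ lie in $\mathrm{Der}(\{v_T\}_T)$. Sending all atoms of index other than $T$ to $0$ shows that $c^i_T,c^j_T\in\mathrm{Der}(\{v_T\})$. By Lemma 6, $v_T$ is a pair $g^{i,b}_T$ whose set of atoms is exactly $\{c^i_T,c^j_T\}$.

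Define $\eta:A(C_{m+1})\to A(C_m)$ by
$$\eta(c^i_{Tb})=g^{i,b}_T\oplus c^i_T .$$
The pairs $g^{i,b}_T$ have pairwise distinct two-element sets of atoms, so none occurs in another. A nonempty sum of images of atoms has at least two non-public summands. Hence $\eta$ is an embedding, by Lemma 5.

We check that $\sigma$ realizes level $m+1$ through $\iota\eta$. The condition on $\bar w^i$ holds because the two copies of each $c^i_T$ cancel. Lemma 7 gives $[\![G^{i,b}]\!]=\iota\eta A(\{c^i_{Tb}\}_T)$, which settles $\bar X^i$ and $\bar F^b_{m+1}$. For $l\le m$, Lemma 5(a) shows that $\eta(u)\in A(C^b_{m,l})$ if and only if $u\in A(C^b_{m+1,l})$. This settles $\bar F^b_l$. ∎

#### The reduction

**Theorem 3.** *Satisfiability of general DY+ACI+XOR constraint systems is NEXPTIME-complete. It is NEXPTIME-hard already for systems whose terms are sums of variables and of five fixed atoms.*

*Proof.* Membership is Theorem 2. For hardness we use dependency quantified Boolean formulas. An instance consists of universal variables $\xi_1,\dots,\xi_m$, existential variables $y$ with dependency sets $I_y\subseteq\{1,\dots,m\}$, and a propositional formula $\psi$. It is *true* if there are functions $f_y:\{0,1\}^{I_y}\to\{0,1\}$ such that, for every $T\in\{0,1\}^m$, the formula $\psi$ holds under $\xi_l=T_l$ and $y=f_y(T|_{I_y})$. Deciding truth is NEXPTIME-complete [7].

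By adding existential variables, we may assume that $\psi$ is a conjunction of nonempty clauses. By adding an unused universal variable, we may assume that no $I_y$ is all of $\{1,\dots,m\}$.

Take the system of Proposition 5, and write $w=w^0$ and $c_T=c^0_T$. For each $y$, add a variable $z_y$ and the constraints
$$\mathrm{Split}_{I_y}(w)\rhd z_y,\qquad \mathrm{Hom}(z_y). \tag{3}$$
Suppose that level $m$ is realized through $\iota$. We claim that (3) can be satisfied exactly by the messages
$$z_y\sigma\equiv\iota\Big(\bigoplus_{T:\ f_y(T|_{I_y})=1}c_T\Big),\qquad f_y:\{0,1\}^{I_y}\to\{0,1\}. \tag{4}$$

These messages satisfy (3) by Lemma 7. For the converse, regard each $R\in\{0,1\}^{I_y}$ as an atom, and let $\theta$ be the homomorphism sending $R$ to the sum of the $c_T$ with $T$ extending $R$. Lemma 5 applies to $\theta$ for every choice of $g_R$ among these $c_T$.

By (3) and Lemma 7, $z_y\sigma=\iota\theta(u)$ with $\theta(u)$ homogeneous. Suppose that a pair summand of $u$ contains some $R$. By Lemma 5, its image is a summand of $\theta(u)$ that contains $c_T$ for every $T$ extending $R$. There are at least two such $T$, which contradicts homogeneity. So $u$ is $\equiv$ to a sum of atoms, and (4) follows.

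Associate an expression with each literal:
$$\xi_l\mapsto F^1_l,\qquad \neg\xi_l\mapsto F^0_l,\qquad y\mapsto\mathrm{Split}(z_y),\qquad \neg y\mapsto\mathrm{Split}(z_y\oplus w).$$
By (4) and Lemma 7, each of these denotes $\iota A(C')$ for a set $C'\subseteq C_m$ that contains $c_T$ exactly when the literal is true at $T$.

For each clause add the constraint $e\rhd w$, where $e$ is the $\vee$ of the expressions of its literals. It holds if and only if every $c_T$ lies in one of the corresponding sets $C'$, that is, if and only if the clause is true at every $T$.

The extended system is therefore satisfiable if and only if the formula is true. Lemma 4 completes the reduction. ∎

## 5. Protocol analysis with several intruders

In the *coordinated attack problem* of [1, §2.1], each agent executes a finite list of send and receive actions. Each channel is controlled by at most one local intruder. The intruders cannot communicate during the execution, and they pool their knowledge at its end. The question is whether they can then derive a secret.

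**Corollary 1.** *For DY+ACI+XOR intruders, whose number is part of the input, the coordinated attack problem is NEXPTIME-complete.*

*Proof.* The reduction of [1, §2.1.2] guesses a symbolic execution and produces a general constraint system of polynomial size. It relies on the deduction system only to encode equations, and that encoding remains correct with an atomic key, as in the proof of Theorem 2. This gives membership.

For hardness, let $\{E_j\rhd t_j\}_{j=1,\dots,n}$ be a system built in the proof of Theorem 3. Take intruders $I_0,\dots,I_n$, where $I_0$ knows $C_0$ and the others initially know nothing. A single agent first receives each variable from $I_0$. For each $j$, it then sends the terms of $E_j$ to $I_j$ and expects $t_j$ from $I_j$. Finally it sends a new secret atom to $I_0$.

The secret is revealed if and only if the whole list of actions can be executed. This happens exactly when the system has a model derivable from $C_0$. By Lemma 4, this is equivalent to satisfiability. ∎

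## 6. Conclusions

General intruder constraints remain decidable when exclusive or is added to the Dolev-Yao model with sets. The problem is NEXPTIME-complete, and NP-complete for guarded systems. Our lower bound uses a growing number of intruders and of variables under $\oplus$. We leave open the exact complexity when the number of intruders is a constant greater than one, or when $k$ is a positive constant.
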